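# Top-K from N Ranked Lists: The Exact Error Exponent with a Known Cutoff, and Its Leading Constant without One

Claude

*Autonomous unpublished manuscript*

## Abstract

In a categorized bandit, $N$ experts each rank $M$ items by mean reward, and a learner has $T$ pulls to find the best $K$ items overall. We ask how much harder this is than finding the best of $N$ arms. Let $\Delta$ be the gap between the $K$-th and $(K+1)$-th means, and let the noise be standard Gaussian.

If the midpoint of the gap, called the cutoff, is known, the optimal worst-case error probability is $\exp(-\frac{n-1}{2n^2}\Delta^2T+o(T))$. For $M\ge2$ we have $n=N+1$ when $N\le K\le(M-1)N$, and $n=N$ otherwise. This is also the exponent of best-arm identification among $n$ arms with a known cutoff, so long lists cost at most one extra arm. The result follows from an exact formula for every family of candidate sets, in which $n$ is a fractional certificate complexity.

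Without the cutoff, the same exponent is attained for two lists. For any $N$, an inefficient algorithm attains exponent $\Delta^2/(2(N+4\sqrt N+8))$. This is optimal up to a factor $1+O(N^{-1/2})$, uniformly in $K$ and $M\ge2$. None of the algorithms needs to know $\Delta$.

## 1 INTRODUCTION

A two-stage recommender receives one ranked list per category and must merge these lists into a short slate. Chowdhury et al. [2023] model this as a bandit problem with a known order inside each category. Their fixed-budget algorithm, Ordered SAR, rests on the observation that mistakes can begin only at the at most $2N$ items bordering the optimal selection. Its guarantee still depends on the total number $MN$ of items, and it does not determine the constant in the error exponent.

The boundary observation suggests a natural question. The boundary is small, but the learner does not know where it lies. **In the error exponent, how many arms is a system of $N$ ranked lists worth?**

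**Contributions.** The upper bounds below hold for 1-sub-Gaussian noise, and the lower bounds for standard Gaussian noise.

1. For a known cutoff and any finite family of candidate sets, we determine the optimal worst-case exponent exactly, with finite-budget bounds on both sides (Theorems 1 and 2).
2. We evaluate the formula for ranked lists. With a known cutoff, lists of length $M\ge2$ are worth $N$ or $N+1$ arms. The same items without rankings are worth $\max\{K,MN-K\}+1$ arms (Theorem 3).
3. Without the cutoff, we obtain the exact exponent for $N=2$ and the optimal leading constant as $N\to\infty$. We also obtain an instance-dependent exponent that involves only the boundary items and $\log N$ (Corollary 4 and Theorem 5).

**Related work.** Bubeck et al. [2013] introduced SAR for unranked top-$K$ identification. Cheshire et al. [2021] studied thresholding in one monotone list and determined its exponent up to a constant factor. For best-arm identification, Komiyama et al. [2025] characterize optimal rates within a factor of two through a one-shot game. The weighted inequalities behind our Theorem 5 are of that one-shot type, but our sampling rule avoids the factor of two.

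For $K=1$ and an unknown cutoff, the elimination bounds of Imbens et al. [2025] give exponent $\Delta^2/(2(N+\log N+O(1)))$. A recent preprint [arXiv:2612.46213] finds the exact optimum, which has the same form. Thus the cutoff assumption in our exact formula cannot be dropped in general, and our $\sqrt N$ term is not the best known when $K=1$. Our bound covers every $K$.

Our method builds on searching with lies and coding with feedback [Berlekamp, 1964; Spencer and Winkler, 1992; Burnashev, 2022]. For unrestricted binary questions, the critical fraction of lies is $1/3$. The ratio $8/9$ between our exponents for $n=3$ and $n=2$ is the small-bias limit of Berlekamp's zero-rate ratio. Our parameter $n$ is a fractional relative of the extended teaching dimension [Hegedűs, 1995]; see Tal [2013] for fractional certificates. We also use Wald's sequential test, a variant of weight capping [Warmuth and Kuzmin, 2008], and the rule of querying a disputed item [Nowak, 2011].

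## 2 PROBLEM SETUP

There are $N\ge2$ lists of $M$ items, and $1\le K<MN$. Item $(i,j)$ has mean $\mu_{i,j}\in[0,1]$, with $\mu_{i,1}\ge\dots\ge\mu_{i,M}$. Write $\mu_{[k]}$ for the $k$-th largest mean. The *gap* and the *cutoff* are
$$\Delta(\mu)=\mu_{[K]}-\mu_{[K+1]}>0,\qquad \theta(\mu)=\tfrac12(\mu_{[K]}+\mu_{[K+1]}).$$
An *allocation* is a vector $z\in\{0,\dots,M\}^N$ with sum $K$. We identify it with the set consisting of the first $z_i$ items of each list $i$. The top $K$ items form an allocation $z(\mu)$.

In each of $T$ rounds the learner pulls one item and observes its mean plus independent, centered, 1-sub-Gaussian noise. It then outputs $\hat z$, and it errs if $\hat z\ne z(\mu)$. Its *exponent* on an instance is $\liminf_T-T^{-1}\log\Pr(\text{error})$. The *optimal constant* is the supremum of those $c$ for which some learner has exponent at least $c\Delta^2$ on every instance. We write
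$$\Gamma(n)=\frac{n-1}{2n^2}.$$

## 3 IDENTIFICATION WITH A KNOWN CUTOFF

We first treat a more general problem. Let $\mathcal Z$ be a family of at least two subsets of a finite set of items, and let $\theta$ be known. An instance has *answer* $z^*\in\mathcal Z$ and *margin* $\Delta\in(0,1]$ if $\mu_e\ge\theta+\Delta/2$ for $e\in z^*$ and $\mu_e\le\theta-\Delta/2$ for $e\notin z^*$. Ranked lists are the case in which $\mathcal Z$ is the family of allocations.

For any set $m$ of items, define
$$\operatorname{cert}(m)=\min\Big\{\sum_e w_e:\ w\ge0,\ \sum_{e\in z\triangle m}w_e\ge1\ \text{ for all }z\in\mathcal Z\setminus\{m\}\Big\}.$$
The *effective number of arms* is
$$n=\max_m\big(\operatorname{cert}(m)+\mathbf 1\{m\in\mathcal Z\}\big).\tag{1}$$
The maximum includes sets outside $\mathcal Z$. Always $n\ge2$. Put $p=1/n$ and $\Lambda=\log|\mathcal Z|$, so that $\Gamma(n)=p(1-p)/2$.

### 3.1 ALGORITHM

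Both of our algorithms use the following *capped weights*. Let $V$ be a finite set of hypotheses, partitioned into at least two classes. Fix a cap $s\in(0,1)$ and a rate $\eta>0$.

A hypothesis with cumulative loss $L(v)$ has weight $w(v)=e^{-\eta L(v)}$. The *leader* is a class of largest total weight. If the leader's share of the weight exceeds $s$, scale its weights by a common factor so that its share is exactly $s$. Normalize to obtain a distribution $Q$.

This distribution is always *$s$-balanced*, meaning that it never gives one class mass above $s$ while giving every other class mass below $s$.

**Lemma 1.** *Suppose losses $\ell_t(v)\in[0,1]$ are assigned after each $Q_t$ is formed. At any time, every $v$ outside the current leader satisfies*
$$L(v)\ge(1-\eta/2)\sum_t\mathbb E_{Q_t}[\ell_t]-\frac{\log|V|}{\eta}.$$

**Algorithm 1.** Use capped weights on $V=\mathcal Z$, with singleton classes, cap $p$ and rate $\eta$. Set $h=\sqrt{T/\Lambda}$, and repeat:

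1. Choose an item $e$ with $p\le Q\{z:e\in z\}\le1-p$. Appendix A.2 shows that one exists.
2. *Test* $e$: pull it until the sum of the values (reward $-\,\theta$) in this test has absolute value at least $h$. The verdict is "in" if the sum is positive, and "out" otherwise.
3. Give loss 1 to every $z$ that contradicts the verdict, and loss 0 to the rest.

When the budget runs out, discard the unfinished test and output the leader.

For ranked lists the weights factor over the lists. Dynamic programming then finds the leader and all marginals of $Q$ in $O(NMK)$ arithmetic operations per test.

### 3.2 PROBABILITY OF ERROR

**Theorem 1.** *Let the cutoff be known and $\eta\in(0,1/3]$. On every instance with margin $\Delta$ such that $\Delta^2T\ge64n^2\Lambda/\eta^4$, Algorithm 1 satisfies*
$$\Pr(\hat z\ne z^*)\le\exp\big(-(1-3\eta)\Gamma(n)\Delta^2T\big).$$

**Theorem 2.** *Let the noise be standard Gaussian. For $z\in\mathcal Z$, let $\mu^z$ equal $\theta+\Delta/2$ on $z$ and $\theta-\Delta/2$ elsewhere. Every learner, even one that knows $\theta$ and $\Delta$, satisfies*
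$$\max_{z\in\mathcal Z}\Pr\nolimits_{\mu^z}(\hat z\ne z)\ge\frac1{2|\mathcal Z|}\exp\Big(-\Gamma(n)\Delta^2T-\frac{\Delta^2}2-\Delta\sqrt{2T\log(2|\mathcal Z|)}\Big).$$

Taking $\eta=T^{-1/5}$ shows that the optimal constant is exactly $\Gamma(n)$. Knowing $\Delta$ would not improve it.

### 3.3 THE VALUE OF THE RANKINGS

**Theorem 3.** *For the family of allocations,*
$$n=\begin{cases}N+1&\text{if }M\ge2\text{ and }N\le K\le(M-1)N,\\ N&\text{if }M\ge2\text{ otherwise},\\ \max\{K,N-K\}+1&\text{if }M=1.\end{cases}$$
*With a known cutoff, the optimal constant is therefore $\Gamma(n)$ for this $n$.*

The instances in Theorem 2, taken with $\theta=1/2$, respect the rankings. The case $M=K=1$ is best-arm identification, for which $n$ equals the number of arms. This explains the name of the parameter.

Discarding the rankings gives $MN$ lists of length one, so $n$ rises to $\max\{K,MN-K\}+1$. Overlapping rankings are also covered by (1): take $\mathcal Z$ to be the $K$-sets that are closed upward in every ranking.

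## 4 IDENTIFICATION WITHOUT THE CUTOFF

With two lists, each item can be compared with a partner in the other list, which makes the cutoff unnecessary.

**Corollary 4.** *Let $N=2$ and let $T$ be even. A variant of Algorithm 1 that knows neither $\theta$ nor $\Delta$ satisfies the bound of Theorem 1. The optimal constant is $1/9$ if $2\le K\le2M-2$, and $1/8$ otherwise.*

For general $N$, we treat entire mean arrays as hypotheses. For an array $\nu$, let $\delta_i=\min_j|\nu_{i,j}-\theta(\nu)|$. This minimum is attained at a boundary item of list $i$. Sort these numbers as $\delta_{(1)}\le\dots\le\delta_{(N)}$, and set
$$H(\nu)=\max_{k\le N}\frac{k}{\delta_{(k)}^2},\qquad W_N=(\sqrt N+2)^2+4,\qquad L_N=1+\log N.$$
Fix $\varepsilon\in[0,1/2)$, and define
$$W=\frac{W_N}{1-2\varepsilon},\qquad r(\nu)=\max\Big\{\frac{\Delta(\nu)^2}{W},\ \frac{\varepsilon}{8L_NH(\nu)}\Big\}.$$

**Algorithm 2.** Set $\eta=\xi=1/\lceil T^{1/8}\rceil$, $B=\lfloor\sqrt T\rfloor$, $b=\lfloor T/B\rfloor$ and $r_0=\xi^2/W$. Let $V$ consist of all arrays with entries in $\{0,\xi,\dots,1\}$ that respect the rankings and have positive gap. Group them into classes by $z(\nu)$, and use capped weights with cap $s=\varepsilon+4/W$. Repeat $B$ times:

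1. Choose an item $e$ maximizing $\min_{y\in\mathbb R}\mathbb E_{\nu\sim Q}[(\nu_e-y)^2/r(\nu)]$.
2. Pull it $b$ times. Let $Y$ be the average reward, and let $\bar Y$ be its projection onto $[0,1]$.
3. Give each $\nu$ the loss $r_0(\bar Y-\nu_e)^2/r(\nu)$.

Output the allocation of the leader. The losses lie in $[0,1]$ because $r\ge r_0$ on $V$.

**Theorem 5.** *On every instance $\mu$, Algorithm 2, which knows neither $\theta$ nor $\Delta$, has exponent at least*
$$\max\Big\{\frac{(1-2\varepsilon)\Delta(\mu)^2}{2(N+4\sqrt N+8)},\ \frac{\varepsilon}{16(1+\log N)H(\mu)}\Big\}.$$

Take $\varepsilon=0$ and apply Theorems 2 and 3. For every $K$ and every $M\ge2$, the optimal constant $c^*$ without the cutoff satisfies
$$N+1+\frac1{N-1}\ \le\ \frac1{2c^*}\ \le\ N+4\sqrt N+8.$$

For $\varepsilon>0$, the second term in Theorem 5 gives an instance-dependent guarantee. The SAR bound has exponent of order $1/(H_2\log(MN))$. Here $H_2=\max_k k/\Delta_{(k)}^2$ ranges over the sorted gaps of all $MN$ items, the gap of item $e$ being $|\mu_e-\theta|+\Delta/2\le2|\mu_e-\theta|$. Hence $H\le4H_2$. Theorem 5 thus replaces $H_2$ by a boundary quantity and $\log(MN)$ by $\log N$. If all means equal $\theta\pm\Delta/2$, then $H=4N/\Delta^2$, whereas $H_2=MN/\Delta^2$.

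## 5 CONCLUSION

With a known cutoff, $N$ ranked lists have the same worst-case error exponent as $N$ or $N+1$ arms, however long the lists are. Without the cutoff, we have determined the exact constant for two lists and the leading constant for many lists. We have not determined the exact constant for $N\ge3$ and general $K$. Algorithm 2 enumerates exponentially many arrays, and its guarantee is asymptotic in $T$ for fixed $M$ and $N$. An efficient version remains open.

## A PROOFS

### A.1 GUARANTEE FOR CAPPED WEIGHTS (LEMMA 1)

Consider the potential
$$\Psi(w)=\min_{\text{classes }a,\ \lambda\ge0}\Big[\log\big(e^{-\lambda}w(a)+w(V\setminus a)\big)+\lambda s\Big].$$
For each $\lambda$, the leader is a minimizing class. The bracket is convex in $\lambda$, and its derivative is $s$ minus the share of $a$ after scaling by $e^{-\lambda}$. So the minimizing pair $(a,\lambda)$ produces exactly the distribution $Q$.

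Using the same pair after the update gives
$$\Psi(w_{t+1})-\Psi(w_t)\le\log\mathbb E_{Q_t}[e^{-\eta\ell_t}]\le-(1-e^{-\eta})\,\mathbb E_{Q_t}[\ell_t].$$
Initially $\Psi\le\log|V|$.

Now let $a$ be the leader and $v\notin a$. Both $w(a)$ and $w(V\setminus a)$ are at least $w(v)$. A sum of two positive numbers is at least any weighted geometric mean of them, so the bracket is at least
$$s(\log w(a)-\lambda)+(1-s)\log w(V\setminus a)+\lambda s\ \ge\ \log w(v)=-\eta L(v).$$
Combining these bounds with $1-e^{-\eta}\ge\eta(1-\eta/2)$ proves the lemma. ∎

### A.2 PROBABILITY OF ERROR OF ALGORITHM 1 (THEOREM 1 AND COROLLARY 4)

**A disputed item exists.** Suppose that no item has $Q$-probability in $[p,1-p]$. Let $m$ be the set of items with probability above $1-p$. Then $Q\{z:e\in z\triangle m\}<p$ for every $e$. Averaging with optimal certificate weights gives
$$Q\{z\ne m\}<p\operatorname{cert}(m).$$
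If $m\notin\mathcal Z$, this reads $1<p\operatorname{cert}(m)\le1$, which is impossible. If $m\in\mathcal Z$, it gives $Q(m)>1-p(n-1)=p$. Every other $z$ disagrees with $m$ on some item, so $Q(z)<p$. This contradicts balance.

Each verdict therefore has expected loss at least $p$ under $Q$. Call a verdict a *lie* if it contradicts $z^*$, and put $p'=(1-\eta/2)p$. By Lemma 1,
$$\text{if the leader after }k\text{ tests is wrong, there were at least }p'k-\Lambda/\eta\text{ lies.}\tag{2}$$

**One test.** We analyze a slightly more general process that also covers the corollary. There are $T'$ steps, and the threshold is $h=\sqrt{T'/\Lambda}$. Each step yields a 1-sub-Gaussian observation whose mean, signed toward the true verdict, is at least $D/2$. We assume $D^2T'=\Delta^2T$ and $D^2\le2$. For Algorithm 1, $T'=T$ and $D=\Delta$. Put
$$\kappa=\Gamma(n)D^2\le\tfrac14,\qquad x=Dh=\Delta\sqrt{T/\Lambda}\ge\frac8{\eta^2p}.$$

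Imagine that tests continue after the budget is spent, and condition on the history before a test. Let $S_t$ be its signed running sum, $\tau$ its length, and $I$ the indicator that it lies. For both $\lambda=pD$ and $\lambda=(1-p)D$, we have $-\lambda D/2+\lambda^2/2=-\kappa$. Hence $\exp(-\lambda S_t+\kappa t)$ is a supermartingale for either value.

With $\lambda=pD$, Markov's inequality gives
$$\Pr(\tau>t)\le\Pr(S_t<h)\le e^{px-\kappa t}$$
for integers $t\ge0$. So $\kappa\tau$ is stochastically dominated by $px+\kappa$ plus a standard exponential variable. With $\lambda=(1-p)D$, we apply optional stopping and use $S_\tau\le-h$ on a lie. The two arguments give, respectively,
$$\mathbb E\,e^{(1-2\eta)\kappa\tau}\le\frac{e^{(1-2\eta)px+\kappa}}{2\eta},\qquad \mathbb E[e^{\kappa\tau}I]\le e^{-(1-p)x}.$$

Let $A=(1-\eta)x$ and $Z=\exp\big((1-2\eta)\kappa\tau+A(I-p')\big)$. Since $p\le1/2$,
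$$Ap'\ge(1-\tfrac{3\eta}2)px,\qquad A(1-p')\le(1-\tfrac\eta2)(1-p)x.$$
Splitting according to the value of $I$ yields
$$\mathbb EZ\le e^{-\eta px/2}\Big(\frac{e^{1/4}}{2\eta}+1\Big)\le\frac{e^{-4/\eta}}{\eta}\le1.$$

**All tests.** The running product of the variables $Z$ is thus a nonnegative supermartingale starting at 1. Suppose that exactly $k$ tests finish within the budget and the output is wrong. The first $k+1$ tests last more than $T'$ steps. By (2) and $p'\le\Lambda/\eta$, their product is at least
$$\exp\big((1-2\eta)\kappa T'-2x\Lambda/\eta\big).$$
We have $\kappa T'=\Gamma(n)\Delta^2T=\Gamma(n)\Lambda x^2$ and $\Gamma(n)\ge p/4$. The lower bound on $x$ therefore implies $2x\Lambda/\eta\le\eta\kappa T'$. Ville's maximal inequality proves Theorem 1. ∎

**Two lists.** A tested item $(i,j)$ belongs to some allocations and not to others, so $K-M<j\le K$. Its partner $(3-i,K+1-j)$ therefore exists, and every allocation contains exactly one of the two.

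Replace each pull by a pull of both items, and use the difference of their rewards divided by $\sqrt2$. This is the process above with $T'=T/2$ and $D=\sqrt2\Delta$, and it does not use $\theta$. Theorems 2 and 3 give the matching constants $\Gamma(3)=1/9$ and $\Gamma(2)=1/8$. ∎

### A.3 LOWER BOUND (THEOREM 2)

We construct an auxiliary reward process under which two different answers remain plausible.

**Reference sets.** Let $m$ attain the maximum in (1), and put $E=\lceil T/n\rceil$. Each round has a *reference set*, determined by the past. If item $e$ is pulled, every $z\in\mathcal Z$ that disagrees with the reference on $e$ receives one charge.

Use reference $m$ until at most one member of $\mathcal Z$ has fewer than $E$ charges. If this never happens, two members finish with fewer than $E$ charges.

Otherwise, suppose it first happens after round $t$. Let $a$ be a least-charged member, with $l\le E$ charges. Counts increase by at most one per round, so a second member $a'$ has exactly $E$ charges. Let $c_e$ be the number of pulls of $e$ so far. The charge of $z$ is $\sum_{e\in z\triangle m}c_e$. There are two cases.

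- If $m\in\mathcal Z$, then $a=m$ and $l=0$. The vector $c/E$ is feasible for $\operatorname{cert}(m)$, so $t\ge(n-1)E$.
- If $m\notin\mathcal Z$, add $E-l$ to one coordinate of $c$ in $a\triangle m$. The resulting vector, divided by $E$, is feasible for $\operatorname{cert}(m)=n$.

In both cases $t+E-l\ge nE\ge T$, so at most $E-l$ rounds remain. Use reference $a'$ for those rounds. Then both $a$ and $a'$ finish with at most $E$ charges.

Thus, on every trajectory, two distinct members finish with at most $pT+1$ charges.

**Change of measure.** Define a law $\widetilde P$ by drawing the reward in round $t$ as $y_t+\zeta_t$, with independent standard Gaussians $\zeta_t$. Here
$$y_t=\theta\pm(\tfrac12-p)\Delta,$$
with the plus sign exactly when the pulled item $e_t$ lies in the reference set. The distance $|y_t-\mu^z_{e_t}|$ is $(1-p)\Delta$ when $z$ is charged, and $p\Delta$ otherwise.

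If $z$ receives $C_z$ charges in total, then
$$\log\frac{d\widetilde P}{dP_{\mu^z}}=\frac{\Delta^2}2\big(p^2T+(1-2p)C_z\big)+\sum_t(y_t-\mu^z_{e_t})\zeta_t.$$
For $C_z\le pT+1$, the first term is at most $\Gamma(n)\Delta^2T+\Delta^2/2$.

The second term is a martingale with predictable coefficients bounded by $\Delta$. By the Gaussian tail bound and a union bound, it is at most $\Delta\sqrt{2T\log(2|\mathcal Z|)}$ for all $z$, with $\widetilde P$-probability at least $1/2$.

On this event, at least one of the two lightly charged members differs from $\hat z$. Therefore
$$\sum_zP_{\mu^z}(\hat z\ne z)=\widetilde{\mathbb E}\sum_z\mathbf 1\{\hat z\ne z\}\frac{dP_{\mu^z}}{d\widetilde P}\ge\frac12\,e^{-\Gamma(n)\Delta^2T-\Delta^2/2-\Delta\sqrt{2T\log(2|\mathcal Z|)}}.$$
Dividing by $|\mathcal Z|$ finishes the proof. ∎

### A.4 EFFECTIVE NUMBER OF ARMS (THEOREM 3)

If $k$ members of $\mathcal Z\setminus\{m\}$ have pairwise disjoint differences from $m$, then $\operatorname{cert}(m)\ge k$. We use this for all the lower bounds.

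**Upper bound for $M\ge2$.** Suppose $m$ contains an item but omits a higher-ranked item of the same list. Then $m\notin\mathcal Z$, and every allocation disagrees with $m$ on one of these two items. So $\operatorname{cert}(m)\le2\le N$.

Otherwise $m$ is a union of prefixes. If $|m|<K$, every allocation contains the first excluded item of some list. If $|m|>K$, every allocation omits the last included item of some list. In either case $\operatorname{cert}(m)\le N$.

If $|m|=K$, every other allocation does both, so $\operatorname{cert}(m)\le\min\{N,K,MN-K\}$. Altogether,
$$n\le\max\big\{N,\ 1+\min\{N,K,MN-K\}\big\},$$
which is the claimed value.

**Lower bound for $M\ge2$.** If $N\le K\le(M-1)N$, choose an allocation $m$ with $1\le m_i\le M-1$ for all $i$. For each $i$, move one slot from list $i+1$ (cyclically) to list $i$. This gives $N$ allocations with disjoint differences from $m$, so $n\ge N+1$.

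If $K<N$, choose a union of prefixes of size $K-1$ with no full list, and extend each list in turn. If $K>(M-1)N$, choose one of size $K+1$ with no empty list, and shorten each list in turn. Both constructions give $n\ge N$.

**The case $M=1$.** If $|m|<K$, put weight $1/(K-|m|)$ on each item outside $m$. This gives
$$\operatorname{cert}(m)\le\frac{N-|m|}{K-|m|}\le N-K+1.$$
Equality holds when $|m|=K-1$, by adding each outside item in turn. Symmetrically, the maximum over $|m|>K$ is $K+1$. Sets of size $K$ contribute at most $\min\{K,N-K\}+1$ to (1). ∎

### A.5 PROBABILITY OF ERROR OF ALGORITHM 2 (THEOREM 5)

The following lemma plays the role of the disputed item.

**Lemma A.1.** *For every $s$-balanced $Q$ on $V$, with $s=\varepsilon+4/W$, some item $e$ satisfies $\min_y\mathbb E_Q[(\nu_e-y)^2/r(\nu)]\ge1$.*

*Proof.* Suppose not. The minimizers are $y_e=\mathbb E_Q[\nu_e/r]/\mathbb E_Q[1/r]$, so the array $y$ respects the rankings. Writing $d_e=\nu_e-y_e$, we have
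$$\mathbb E_Q[d_e^2/r]<1\quad\text{for every }e.\tag{3}$$
Let $m$ be an allocation consisting of $K$ largest entries of $y$. Shift $y$ and all the arrays $\nu$ by one common constant so that $y_{[K]}=g$ and $y_{[K+1]}=-g$, where $g\ge0$.

Let $P_i$ be the last item of list $i$ included in $m$, and $R_i$ the first excluded one, whenever they exist. Put $a_i=y(P_i)\ge g$ and $b_i=-y(R_i)\ge g$. Choose $P_*$ and $R_*$ among these items with $y$-values $g$ and $-g$.

Whenever $z(\nu)\ne m$, there are distinct lists $j$ and $i$ with $z_j(\nu)>m_j$ and $z_i(\nu)<m_i$. We use these lists to derive two pointwise inequalities. Both are symmetric under negating all means, reversing the lists and exchanging included with excluded items.

*First inequality.* Define a probability distribution $\pi_k$ on the boundary items of list $k$ by
$$\pi_k(P_k)=\frac{b_k}{a_k+b_k},\qquad\pi_k(R_k)=\frac{a_k}{a_k+b_k}.$$
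Use equal weights if $a_k=b_k=0$, and weight 1 if only one of the items exists. Let $F_k=\sum_e\pi_k(e)d_e^2$ and $F=\sum_kF_k$. We claim that $z(\nu)\ne m$ implies
$$\sqrt F+|d(P_*)|+|d(R_*)|\ge\Delta(\nu).\tag{4}$$

Put $\alpha=\nu_{[K]}$ and $\beta=-\nu_{[K+1]}$, so that $\alpha+\beta=\Delta(\nu)$. By symmetry assume $\beta\le\alpha$; then $\alpha>0$.

The boundary items of list $j$ have $\nu$-values at least $\alpha$, and their $\pi_j$-average $y$-value is at most zero. Jensen's inequality gives $F_j\ge\alpha^2$. This proves (4) if $\beta\le0$. It also proves (4) if $P_*\notin z(\nu)$, since then $|d(P_*)|\ge g+\beta$.

In the remaining case, $\beta>0$ and $|d(P_*)|\ge(\alpha-g)_+$. Also $|d(R_*)|\ge(\beta-g)_+$, because $\nu(R_*)$ is either at most $-\beta$ or at least $\alpha\ge\beta$. Put $\alpha'=\min\{\alpha,g\}$ and $\beta'=\min\{\beta,g\}$. It suffices to show $F\ge(\alpha'+\beta')^2$, which is trivial if $g=0$.

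For $g>0$ we have $\pi_j(R_j)\ge g/(g+b_j)$, so
$$F_j\ge\frac{g(\alpha'+b_j)^2}{g+b_j}\ge\frac{(\alpha'+g)^2}2\ge\frac{(\alpha'+\beta')^2}2.$$
The middle step holds because $\alpha'+b$ and $(\alpha'+b)/(g+b)$ are both nondecreasing in $b\ge g$. The same argument with $P_i$ and $\beta'$ gives the same lower bound for $F_i$. This proves (4).

*Second inequality.* Rank the items $R_k$ by increasing $b_k$. Separately, rank the items $P_k$ by increasing $a_k$. We claim that $z(\nu)\ne m$ implies
$$\sum_{e\text{ on the boundary of }m}\frac{d_e^2}{\operatorname{rank}(e)}\ge\frac1{4H(\nu)}.\tag{5}$$

By symmetry assume $\theta(\nu)\ge0$, and let $\rho=\operatorname{rank}(R_j)$. The first $\rho$ ranked items $R_k$ belong to distinct lists. So one of them satisfies
$$|\nu(R_k)-\theta(\nu)|\ge\delta_{(\rho)}\ge\sqrt{\rho/H(\nu)}.$$
Since $y(R_j)\le y(R_k)\le0\le\theta(\nu)\le\nu(R_j)$, we have $|y(R_k)-\theta(\nu)|\le|d(R_j)|$. Hence
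$$|d(R_k)|+|d(R_j)|\ge\sqrt{\rho/H(\nu)}.$$
One of these two terms is at least half the right side, and both items have rank at most $\rho$. This proves (5).

*Contradiction to balance.* Let $V_1$ be the set on which $r=\Delta^2/W$, and let $V_2=V\setminus V_1$.

On $V_2$ we have $r=\varepsilon/(8L_NH)$. The reciprocal ranks sum to at most $2L_N$. Dividing (5) by $r$, taking expectations and using (3) gives
$$Q(V_2\cap\{z(\nu)\ne m\})\le\varepsilon.$$
If $\varepsilon=0$, this holds because $V_2$ is empty.

By (3), $\mathbb E_Q[F/r]<N$. Dividing (4) by $\sqrt r$ and applying Minkowski's inequality in $L^2(Q)$ gives
$$W\,Q(V_1\cap\{z(\nu)\ne m\})<(\sqrt N+2)^2.$$

Finally, fix an allocation $z\ne m$, and choose $e\in z\setminus m$ and $f\in m\setminus z$. On the class of $z$ we have $d_e-d_f\ge\Delta(\nu)$. Minkowski's inequality gives
$$W\,Q(V_1\cap\{z(\nu)=z\})<4.$$

Every class other than $m$ therefore has mass below $\varepsilon+4/W=s$. The class $m$ has mass above
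$$1-\varepsilon-\frac{(\sqrt N+2)^2}{W}=\varepsilon+\frac4W=s.$$
This contradicts balance. ∎

**Completing the proof of Theorem 5.** By Lemma A.1, each batch has expected loss at least $r_0$ under $Q$, whatever value is observed.

Round $\mu$ down to the grid to obtain $\nu$. For large $T$, we have $\nu\in V$ and $z(\nu)=z(\mu)$. Moreover $r(\nu)\to r(\mu)$.

If the output is wrong, then $\nu$ lies outside the leader. Lemma 1 gives
$$\sum_{t=1}^B(\bar Y_t-\nu_{e_t})^2\ge r(\nu)\Big((1-\eta/2)B-\frac{\log|V|}{\eta r_0}\Big)=(1-o(1))\,r(\mu)B,$$
because $\log|V|/(\eta r_0)=O(T^{3/8}\log T)=o(B)$.

Replacing $\nu$ by $\mu$ changes each square by at most $2\xi$. Undoing the projection can only increase the distance to $\mu_{e_t}$. So an error implies
$$\sum_{t=1}^BX_t\ge(1-o(1))\,\frac{r(\mu)T}2,\qquad\text{where }X_t=\frac b2(Y_t-\mu_{e_t})^2.$$

Conditionally on the past, $\Pr(X_t>u)\le2e^{-u}$, and hence $\mathbb E\,e^{(1-\eta)X_t}\le2/\eta$. Markov's inequality yields
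$$\Pr(\hat z\ne z(\mu))\le(2/\eta)^B\exp\big(-(1-o(1))\,r(\mu)T/2\big).$$
Since $B\log(2/\eta)=o(T)$, the exponent is at least $r(\mu)/2$, as claimed. ∎
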